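# When Is the Cone of Parts Unique? A Counting Proof of the Corrected Donoho–Stodden Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Donoho and Stodden considered images made of $P$ parts, each with $A$ articulations, under separability and complete factorial sampling. Their theorem asserts that, within the span of the parts, only one non-negative cone with $AP$ generators contains the images. We prove this for $A\ge3$ by a single count of lit pixels, allowing linearly dependent generators and parts of varying brightness. For $A=2$ the unrestricted statement is known to be false. We prove it there for black-and-white images and linearly independent generators, using one identity among four images. Examples show that neither restriction can be dropped, and that $A=1$ must be excluded, except in the trivial case $P=1$. The proof uses no convex duality and no outside result.

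## 1 Introduction

Lee and Seung [7] proposed non-negative matrix factorization (NMF) as a means of learning the parts of objects from their images. Donoho and Stodden [1] supported the proposal with a uniqueness theorem for *Separable Factorial Articulation Families*. In these databases each position of each part has a pixel of its own, and every combination of positions occurs. Their argument passes to dual cones, matches supporting hyperplanes with extreme rays, and invokes a lemma on nested cones.

Other criteria for uniqueness have appeared since. Those of [5], [6] concern data whose rank equals the number of generators, and the criterion of [9] reduces, for matrices, to separability of both factors. A black-and-white factorial database with two or more parts meets neither requirement. Its low rank also invalidates a step in [1], as we explain in Section 7. We know of no other proof of the theorem, so two questions arise:

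- For which families is the theorem true?
- How little is needed to prove it?

In this paper we answer both by looking only at the pixels which identify the parts. A generator which lights $s$ of these pixels can be used in at most a fraction $A^{-s}$ of the images. When $A\ge3$, the product $sA^{-s}$ is largest only at $s=1$, and $AP$ generators can account for the data only if each attains that maximum. This is the whole argument for $A\ge3$. The case $A=2$ takes a few more lines, under hypotheses which we show cannot be omitted.

The closest later work is that of Pan and Doshi-Velez [8]. They found that the theorem as printed fails at $A=2$. They restated it for $A>2$ with parts of arbitrary positive brightness, citing [1] for the result, and deduced from it when the factorization is unique outside the span of the parts. The example of Section 4 and the deduction of our Corollary are essentially theirs.

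The counting method is also borrowed. It is the standard bound on covering the support of a matrix by rectangles; see Yannakakis [10] and Fiorini et al. [2]. It is known in that literature that $AP$ is the *least* possible number of generators when $A\ge2$: see [2] for cubes and [4] for products with a simplex. Our observation is that the equality case of the count identifies the generators themselves.

## 2 Non-Negative Matrix Factorization

Let the rows of a non-negative $n\times p$ matrix $X$ be $n$ images on $p$ pixels. An NMF with $r$ terms is an equation

$$X=W\Phi,\qquad W\ge0,\quad \Phi\ge0, \tag{1}$$

where $\Phi$ has $r$ rows $\phi_1,\dots,\phi_r$, called *generators*. It represents each image as $\mathbf x=\sum_j w_j\phi_j$ with $w_j\ge0$.

We say that $\mathbf x$ *uses* $\phi_j$ if $w_j>0$, and that a vector *lights* pixel $k$ if its $k$-th entry is positive. Non-negative terms cannot cancel, so

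$$\text{an image lights a pixel if and only if some generator it uses does.} \tag{2}$$

## 3 Geometric Interpretation

**Definition.** *The* **simplicial cone** *with generators $\phi_1,\dots,\phi_r$ is the set $\Gamma_\Phi$ of their non-negative linear combinations.*

Write $\mathcal P$ for the non-negative orthant of $\mathbf R^p$. A matrix $\Phi$ occurs in a factorization (1) exactly when $\Gamma_\Phi$ contains the images and lies in $\mathcal P$.

As in [1], the definition does not ask the generators to be linearly independent. The usual meaning of "simplicial" does. We treat both conventions, and mention independence whenever it is assumed.

## 4 An Example of Non-Uniqueness

Following [8], take two parts in $\mathbf R^4$, one with positions $e_1,e_2$ and the other with positions $e_3,e_4$. The four images are

$$e_1+e_3,\qquad e_1+e_4,\qquad e_2+e_3,\qquad e_2+e_4. \tag{3}$$

They lie in the orthant, which has four generators. They also lie in the cone which they themselves generate, and that cone contains no $e_i$. So uniqueness fails.

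The example has two special features. First, listing all pairs of positions costs no more than listing the positions separately, because $2\cdot2=2+2$. Second, the rival generators are dependent, because the outer two in (3) have the same sum as the inner two. Each feature suggests one case of the proof below.

## 5 Uniqueness for Separable Factorial Articulation Families

Fix positive integers $P$ and $A$, and put $r=AP$. Let $\psi_{q,a}\in\mathcal P$ depict part $q\in\{1,\dots,P\}$ in articulation $a\in\{1,\dots,A\}$. Write $V$ for the span of these $r$ vectors and $\Gamma_\Psi$ for their cone.

**Definition.** A **Separable Factorial Articulation Family** is a database with the following properties.

**[R1]** *Generative Model.* Every image lies in $\Gamma_\Psi$.

**[R2]** *Separability.* Each pair $(q,a)$ has a pixel $k_{q,a}$, called its *marker*, at which $\psi_{q,a}$ equals $1$ and every other $\psi_{q',a'}$ vanishes.

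**[R3]** *Complete Factorial Sampling.* For every $t\in\{1,\dots,A\}^P$ the database contains an image

$$\mathbf x^t=\sum_{q=1}^P c^t_q\,\psi_{q,t_q},\qquad c^t_q>0.$$

Thus $\mathbf x^t$ lights exactly $P$ markers, namely the $k_{q,t_q}$. The family has *unit brightness* if every $c^t_q$ equals $1$. Since $c^t_q=\mathbf x^t(k_{q,t_q})$, this is automatic for the black-and-white images of [1].

**Theorem 1.** *Let a database obey* **[R1]–[R3]**. *Then $\Gamma_\Psi=\mathcal P\cap V$. Any simplicial cone $\Gamma_\Phi\subset\mathcal P\cap V$ with $r=AP$ generators which contains the database equals $\Gamma_\Psi$, provided that either*

*(a) $A\ge3$ or $P=1$; or*

*(b) $A=2$, the family has unit brightness, and the $\phi_j$ are linearly independent.*

No proviso can be removed. To see this, let $P\ge2$ and take the $\psi_{q,a}$ to be the standard basis of $\mathbf R^r$.

- If $A=1$, take the database to be a single image. Replacing $\psi_{1,1}$ by that image gives a second cone, with independent generators.
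- If $A=2$, replace the four generators of the first two parts by the vectors (3), and keep the others. This second cone contains all $2^P$ images of unit brightness. So (b) needs independence.
- In the last example, change $e_1+e_3$ to $2e_1+e_3$, both as a generator and in the images which use it. This vector is outside the span of the other three vectors in (3), which are independent. The rival generators are now independent, so (b) also needs unit brightness.

Hence, under either meaning of "simplicial", and with fixed or varying brightness, Theorem 1 proves the assertion of [1] for every pair $(A,P)$ for which that assertion is true.

**Corollary.** *Let $X$ obey* **[R1]–[R3]**, *and consider a factorization (1) with $r=AP$ terms for which (a) or (b) holds. After relabelling and rescaling the generators, $\phi_{q,a}(k)=\psi_{q,a}(k)$ at every pixel $k$ which some $\mathbf x^t$ leaves unlit. If the generators lie in $V$, or if $P=1$, the equality holds at every pixel.*

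The corollary in [1] makes no exception for pixels lit in every image, but one is needed [8]. Suppose that $A,P\ge2$, that the database consists of the $A^P$ images of unit brightness, and that all of them light pixel $k$. Then some part lights $k$ in all its articulations. Subtracting a small multiple of $e_k$ from each articulation of that part, and adding it to each articulation of another, changes no image.

## 6 Proof of Theorem 1

Fix a non-negative representation of each $\mathbf x^t$ in terms of the $\phi_j$.

**Claim.** *A generator used by some $\mathbf x^t$ lights at most one marker.*

*Case (a).* If $P=1$, each $\mathbf x^t$ lights just one marker, and (2) gives the Claim. So let $A\ge3$.

There are $PA^P=rA^{P-1}$ pairs $(t,k)$ in which $k$ is a marker lit by $\mathbf x^t$. Say that a generator *covers* $(t,k)$ if it lights $k$ and is used by $\mathbf x^t$. By (2), every pair is covered.

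Consider a generator which lights exactly $s$ markers. Any $\mathbf x^t$ using it must light all $s$. This is impossible if two of them belong to the same part, and otherwise it prescribes $s$ coordinates of $t$. The generator therefore covers at most

$$sA^{P-s}\le A^{P-1} \tag{4}$$

pairs. The inequality is strict unless $s=1$, since $s<3^{s-1}$ for $s\ge2$. But the $r$ generators together cover $rA^{P-1}$ pairs. So every generator has $s=1$.

*Case (b).* Suppose $\mathbf x^t$ uses a generator $\phi$ which lights two markers. Both are lit by $\mathbf x^t$, so they belong to different parts. Obtain $u$, $v$, $w$ from $t$ by switching the articulation of the first part, the second part, and both parts, respectively. Unit brightness gives

$$\mathbf x^t+\mathbf x^w=\mathbf x^u+\mathbf x^v.$$

Each of $\mathbf x^u$ and $\mathbf x^v$ leaves one of the two markers unlit, so neither uses $\phi$. The coefficient of $\phi$ is thus positive on the left and zero on the right, contradicting independence. This proves the Claim.

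*Conclusion.* By **[R2]**, every $\mathbf y\in V$ satisfies

$$\mathbf y=\sum_{q,a}\mathbf y(k_{q,a})\,\psi_{q,a}, \tag{5}$$

so $\mathcal P\cap V=\Gamma_\Psi$. Each marker $k_{q,a}$ is lit by some $\mathbf x^t$, hence by a generator which that image uses. By the Claim and (5), this generator is a positive multiple of $\psi_{q,a}$. Therefore $\Gamma_\Psi\subset\Gamma_\Phi\subset\mathcal P\cap V=\Gamma_\Psi$. QED

**Proof of the Corollary.** The proof of the Claim did not use $V$. So each of the $r$ markers is again lit by a generator which lights no other marker, and this accounts for all $r$ generators. Label and scale them so that $\phi_{q,a}$ agrees with $\psi_{q,a}$ on the markers. If they lie in $V$, then (5) finishes the proof.

In general, reading the coefficients of $\mathbf x^t$ off the markers gives

$$\sum_q c^t_q\,\phi_{q,t_q}=\mathbf x^t=\sum_q c^t_q\,\psi_{q,t_q}\qquad\text{for all }t. \tag{6}$$

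This settles $P=1$. Now suppose $\mathbf x^t(k)=0$. Then $\phi_{q,t_q}(k)=\psi_{q,t_q}(k)=0$ for every $q$. Given $(q,a)$, let $u$ be $t$ with its $q$-th coordinate set to $a$. At pixel $k$, equation (6) for $u$ reads $c^u_q\,\phi_{q,a}(k)=c^u_q\,\psi_{q,a}(k)$. QED

## 7 The Swimmer Database and the Original Argument

The `Swimmer` database of [1] shows a fixed torso with four limbs, each in four positions. If the torso is included in every articulation of one limb, then **[R1]–[R3]** hold with $P=A=4$.

The 256 images give 1024 pairs $(t,k)$. A generator lighting one, two, three or four markers covers at most 64, 32, 12 or 4 of them. Sixteen generators reach 1024 only if each lights a single marker. By the Corollary, every exact 16-term NMF recovers the limbs on all pixels outside the invariant region. This agrees with the experiment in [1], where the limbs were resolved and the torso was spread over several generators.

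The same database shows why the argument of [1] has to be replaced. That argument requires $r-1$ linearly independent images on each facet $\{\mathbf y\in\Gamma_\Psi:\mathbf y(k_{q,a})=0\}$. At unit brightness, however, the sum $\sum_a\mathbf x^t(k_{q,a})$ is the same for all $q$. These $P-1$ independent linear conditions confine the $A^P$ images to a space of dimension $r-P+1$. For `Swimmer` this is the rank 13 noted in [3].

Every facet misses some image, so the images on it span at most $r-P$ dimensions. This is too few whenever $P\ge2$; for `Swimmer` it is at most 12, where 15 are required. The faulty step in [1, Section 6] is the assertion that certain averages of images light a single marker, whereas any such average lights at least $P$. The count (4) makes no demand on the rank of the data.
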